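\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\tO}{\widetilde O}
\newcommand{\en}{\|\mathbf e\|_\infty}

\title{A Short Proof of Near-Optimal Hamiltonian Learning from Gibbs and Thermal Metastable States}
\author{Claude}
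\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang proved that a finite-range Hamiltonian on $n$ qubits of $\mathbb Z^D$ can be learned to $\ell_\infty$-error $\epsilon$, with failure probability $\delta$, from $\tO(e^{O(\beta)}\epsilon^{-2}\log(n/\delta))$ copies of its Gibbs state. The runtime is $n$ times as large, and the measurements act on single copies within radius $O(\beta^2+\beta\log(1/\epsilon))$. We give a short proof of this theorem with all three bounds intact.

We test the Kubo--Martin--Schwinger (KMS) condition directly. One contour shift makes the test positive, and one Pauli average shows that it is coercive with a constant \emph{independent of the temperature}. Hadamard tests and the regret bound of online gradient descent then finish the proof. No Lindbladian, faithfulness bound for the KMS norm, Lipschitz estimate or light-cone analysis of the iteration is needed. A final section recovers Yang's companion theorem on thermal metastable states, under the same hypotheses.
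\end{abstract}

\noindent\textbf{AI usage statement.} The proofs and the text were produced by an AI model.

\tableofcontents

\section{Introduction}

A quantum system with Hamiltonian $H$, in equilibrium at inverse temperature $\beta$, is in the state
\[
 \rho_H=e^{-\beta H}/\Tr e^{-\beta H}.
\]
Hamiltonian learning is the task of recovering $H$ from copies of this state. In the worst case $e^{\Omega(\beta)}$ copies are necessary \cite{HKT}. Yang \cite{Yang} matched this order on every lattice $\mathbb Z^D$ with an efficient local algorithm.

That algorithm builds on Bergamaschi's stationarity test \cite{Ber}, which runs the Gibbs sampler of a candidate Hamiltonian for a short time and records the drift of local observables. Its analysis uses the identity between entropy production and quantum Fisher information, a lower bound on the KMS norm of nearly local operators, perturbation bounds for Lindblad evolutions, and a localization of the gradient iteration. The theorem itself mentions none of these, which suggests a question:
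\begin{center}
 \emph{Does the $e^{O(\beta)}$ guarantee follow directly from the KMS condition?}
\end{center}

\subsection{Main results}

We show that it does. Let $\Lambda\subset\mathbb Z^D$ consist of $n$ qubits, and let
\[
 H=H(\mathbf h)=\sum_{l=1}^m h_lP_l,\qquad \mathbf h\in[-1,1]^m.
\]
The $P_l$ are known, distinct, non-identity Pauli strings of weight at most $w$ and diameter at most $R$, and each site meets at most $q$ of them. The geometry $(D,R,w,q)$ is fixed. As in \cite{Yang}, $\tO$ suppresses polynomials in $\beta$, $\log(1/\epsilon)$ and $\log\log(n/\delta)$.

\begin{theorem}[Learning from Gibbs states; Theorem 1.1 of \cite{Yang}]\label{thm:main}
Let $\beta\ge1$ and $0<\epsilon,\delta<1/2$. There is an algorithm that outputs $\widehat{\mathbf h}\in[-1,1]^m$ with $\Pr\{\|\widehat{\mathbf h}-\mathbf h\|_\infty\le\epsilon\}\ge1-\delta$, using
\[
 \tO\bigl(e^{O(\beta)}\epsilon^{-2}\log(n/\delta)\bigr)\ \text{copies of }\rho_H
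 \quad\text{and}\quad
 \tO\bigl(ne^{O(\beta)}\epsilon^{-2}\log(n/\delta)\bigr)
\]
quantum gates and classical operations. Each measurement acts on one copy, inside a ball of radius $O(\beta^2+\beta\log(1/\epsilon))$.
\end{theorem}

Sections~\ref{sec:prelim}--\ref{sec:learning} contain the whole proof. They quote only the Lieb--Robinson bound, Hamiltonian simulation and Azuma's inequality.

For the companion result, let $\cL_{x,H}$ be the Chen--Kastoryano--Gily\'en (CKG) generator at site $x$, recalled in Section~\ref{sec:ckg}. A state $\sigma$ is \emph{$\zeta$-locally metastable} if $\|\cL_{x,H}[\sigma]\|_1\le\zeta$ for all $x\in\Lambda$.

\begin{theorem}[Learning from metastable states; Theorem 1.2 of \cite{Yang}]\label{thm:meta}
There is a constant $C_*$, depending only on the geometry, such that the guarantees of Theorem~\ref{thm:main} can be achieved from copies of any $\zeta$-locally metastable state, provided
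\begin{equation}\label{eq:promise}
 \zeta\le e^{-C_*\beta^{2D+1}}\qquad\text{and}\qquad \epsilon\ge e^{C_*\beta}\log^D(1/\epsilon)\,\zeta .
\end{equation}
\end{theorem}

The second condition is an explicit form of the floor $\epsilon\ge\tO(e^{O(\beta)}\zeta)$ of \cite{Yang}.

\paragraph{Sketch of the learning protocol.}
The algorithm, which differs from that of \cite{Yang}, works in rounds that each halve the error. Every coefficient has its own learner. It holds a candidate for the nearby coefficients and repeats two steps.
\begin{enumerate}
 \item \emph{Measure.} Run one Hadamard test on a random product of three Pauli strings, two of which are evolved under the candidate.
 \item \emph{Update.} Change one coordinate of the candidate according to the outcome, and clip it to the current confidence interval.
\end{enumerate}
At the end of the round, each learner reports the average value of its own coefficient.

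\subsection{Related works}

\paragraph{Learning from thermal states.}
Polynomial sample complexity is due to \cite{AAKS}, optimal learning at high temperature to \cite{HKT}, and polynomial time at every fixed temperature to \cite{BLMT}. Chen, Anshu and Nguyen \cite{CAN} obtained a local algorithm with cost $e^{\poly(\beta)}$, and \cite{Ber,WYC} treated metastable inputs. Since \cite{Yang}, Kim and Garc\'ia-Pintos \cite{KG} have given an optimal algorithm for chains. Ji and Wang \cite{JW} have proved $e^{-O(\beta)}$ strong convexity of the log-partition function in every dimension, which bounds the number of copies but not the runtime. We know of no other proof of Theorem~\ref{thm:main} than that of \cite{Yang}. Table~\ref{tab:comparison} compares it with ours.

\paragraph{Origins of the ingredients.}
From \cite{Yang} we take the strategy of descending along a coercive residual, and the important idea of a filter whose bandwidth does not depend on $\beta$. Our Lemma~\ref{lem:filter} is a variant of the estimate in Section~3.1 there. KMS residuals of filtered operators, rounds that halve the error, and parallel local measurements appear in \cite{CAN}. Lemma~\ref{lem:positive} extracts the mechanism behind the Fisher-information identity of Bergamaschi, Chen and Vazirani \cite{BCV}, which \cite{Ber} applied to learning. Time weights that stay positive under an imaginary shift go back at least to Park \cite{Park}. The step \eqref{eq:tangent} is a crude relative of the Falk--Bruch inequality \cite{FB}. That inequality is used in \cite{JW}, where filtered commutators are also studied without complete positivity. The regret bound is Zinkevich's \cite{Zin}, and Klivans and Meka \cite{KM} used regret bounds to learn classical models one vertex at a time.

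For metastable states, we regularize on a patch as in \cite{WYC,Yang} and expand in Pauli strings as in \cite{Ber,Yang}. Estimates with a H\"older exponent that shrinks with the temperature occur in \cite{CR,WYC}.

What we add is a test whose coercivity does not depend on $\beta$, and an analysis of the iteration that uses only coercivity and boundedness. The Schatten-norm and rescaling arguments of Section~\ref{sec:meta} also appear to be new in this setting.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
 & \textbf{Yang} \cite{Yang} & \textbf{This work}\\
\midrule
Test & Drift under the CKG Lindbladian & A KMS residual\\
Positivity & Entropy production equals Fisher information (quoted) & A contour shift\\
Lower bound & Second filter, two-sided twirl, transfer to the KMS norm; constant $e^{-O(\beta)}$ & One Pauli average; constant $\Omega(1)$\\
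Measurement & Lindblad simulation, with finite-time corrections & A Hadamard test\\
Convergence & Lipschitz bounds, light-cone comparison process, medians & Regret bound and Azuma's inequality\\
\bottomrule
\end{tabularx}
\caption{The two proofs of Theorem~\ref{thm:main}.}\label{tab:comparison}
\end{table}

\subsection{Open questions}

Two of the questions raised in \cite{Yang} can be traced to single steps of our argument.
\begin{enumerate}
 \item \emph{A smaller radius.} Our radius comes from a time weight of width $\beta$, whose real part must be positive on a strip. Would approximate positivity allow a narrower weight?
 \item \emph{A weaker promise on $\zeta$.} The exponent $\beta^{2D+1}$ comes from the Pauli expansion in \eqref{eq:cross}. Can that expansion be avoided?
\end{enumerate}

\section{Preliminaries and the KMS Test}\label{sec:prelim}

\subsection{Notation, norms, and Lieb--Robinson locality}

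The constants $C,c>0$ depend only on the geometry. Fix a target index $j$ and a site $o\in\supp P_j$. Let $\Lambda_r$ be the ball of radius $r$ about $o$ in $\Lambda$, and let $I_r$ index the $O(r^D)$ terms supported in it. The set $S=\Lambda_{2R}$ has bounded size and contains the support of every term that meets $\supp P_j$. Therefore $P_jP_l$ acts nontrivially on $S$ for every $l\ne j$. If $Q$ is uniform among the $4^{|S|}$ Pauli strings on $S$, it follows that
\begin{equation}\label{eq:twirl}
 \EE_Q\,QP_jP_lQ=\delta_{jl}I,\qquad \EE_Q\,QP_jQ=0 .
\end{equation}

A \emph{candidate} is $K=H(\mathbf k)$ with $\mathbf k\in[-2,2]^m$. We write
\[
 \mathbf e=\mathbf k-\mathbf h,\qquad E=K-H,\qquad Z(z)=e^{izK}Ze^{-izK}\quad(z\in\mathbb C),
\]
and $Z_r(z)$ for the evolution under $K_r=\sum_{l\in I_r}k_lP_l$. The operator norm is $\|\cdot\|$. For a full-rank state $\tau$ and $v\in[0,1]$, define
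\[
 \langle Y,Z\rangle_v=\Tr(Y^*\tau^vZ\tau^{1-v}),\qquad |Z|_v=\langle Z,Z\rangle_v^{1/2}.
\]
This is an inner product, and $|Z|_v\le\|Z\|$ by H\"older's inequality.

We use the Lieb--Robinson bound \cite{LR,NSY} in the following form. There is $v_{\rm LR}\ge1$, depending only on the geometry, such that for $Z$ supported in $\Lambda_{3R}$ and real $u$,
\begin{equation}\label{eq:LR}
 \|[P_l,Z(u)]\|\le C\|Z\|\min\{1,e^{v_{\rm LR}|u|-d(o,\supp P_l)}\},\qquad
 \|Z(u)-Z_r(u)\|\le C\|Z\|e^{v_{\rm LR}|u|-r}.
\end{equation}
A \emph{kernel of size $\Gamma$} is a function $\kappa$ on $\RR^3$ with $|\kappa(t,u,u')|\le\Gamma e^{-(|t|+|u|+|u'|)/\beta}$.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\kappa$ be a kernel of size $\Gamma$, let $Q$ be a Pauli string on $S$, and let $\mathfrak b$ be a real-bilinear map with $|\mathfrak b(Y,Z)|\le\|Y\|\|Z\|$. Then
\[
 \left|\int_{\RR^3}\kappa\,\mathfrak b\bigl(Q(t+u),Q(t+u')\bigr)-\int_{[-r,r]^3}\kappa\,\mathfrak b\bigl(Q_r(t+u),Q_r(t+u')\bigr)\right|\le C\Gamma\beta^3e^{-cr/\beta}.
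\]
\end{lemma}
\begin{proof}
Where $|t|+|u|+|u'|\le r/(2v_{\rm LR})$, the integrands differ by at most $C|\kappa|e^{-r/2}$, by \eqref{eq:LR}. Elsewhere both are bounded by $|\kappa|$, whose integral over that region is at most $C\Gamma\beta^3e^{-r/(4v_{\rm LR}\beta)}$.
\end{proof}

\subsection{The KMS test}

Let $a\in(0,1]$ be a small constant, to be fixed in Section~\ref{sec:coercivity}. Let $f$ be the probability density
\begin{equation}\label{eq:f}
 f(u)\ \propto\ \left(\frac{\sin(u/a)}{u/a}\right)^{2D+2}e^{-u^2/\beta^2}.
\end{equation}
The right side is entire and has integral at least $ca$. Since $|\sin z/z|\le Ce^{|\im z|}/(1+|\re z|)$,
\begin{equation}\label{eq:fbound}
 |f(u+is)|\le\frac Ca\,\frac{e^{C|s|/a}\,e^{-|u|/\beta}}{(1+|u|/a)^{2D+2}}\qquad(u\in\RR,\ |s|\le\beta),
\end{equation}
with $C$ independent of $a$. For a Pauli string $Q$ on $S$, define the Hermitian operator $B=\int f(u)Q(u)\,du$. Shifting the contour gives
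\begin{equation}\label{eq:B}
 B(z)=\int_\RR f(u-z)Q(u)\,du,\qquad \int_\RR f(u-z)\,du=1\qquad(z\in\mathbb C).
\end{equation}

The KMS condition says that $\Tr(\tau Z(-i\beta)Y)=\Tr(\tau YZ)$ when $\tau=\rho_K$. For an input state $\tau$ and a Hermitian $O$, the \emph{KMS test} measures one violation of it:
\begin{equation}\label{eq:test}
 T(O)=\re\EE_Q\int_\RR\frac{\Tr\bigl[\tau\bigl(B(t-i\beta)\,[B(t),O]-[B(t),O]\,B(t)\bigr)\bigr]}{\cosh(t/\beta)}\,dt .
\end{equation}
The adjoint of $-[B(t),O]B(t)$ is $B(t)[B(t),O]$. So \eqref{eq:B} expresses the test through real times only:
\begin{equation}\label{eq:form}
 T(O)=\re\EE_Q\int_{\RR^3}\kappa(t,u,u')\Tr\bigl(\tau\,Q(t+u')\,[Q(t+u),O]\bigr)\,dt\,du\,du',
\end{equation}
where $\kappa=f(u)\bigl(f(u'+i\beta)+f(u')\bigr)/\cosh(t/\beta)$. For fixed $a$, \eqref{eq:fbound} shows that this kernel has size $\Gamma=e^{O(\beta)}$.

For any test of the form \eqref{eq:form}, let $T^{(r)}$ be obtained by restricting the integral to $[-r,r]^3$ and evolving under $K_r$. By Lemma~\ref{lem:trunc},
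\begin{equation}\label{eq:trunc}
 |T(O)-T^{(r)}(O)|\le C\Gamma\beta^3e^{-cr/\beta}\|O\| .
\end{equation}

\subsection{Technical overview}

Since $T(E)=\sum_le_lT(P_l)$, a lower bound on $T(E)$ says that the measurable vector $-(T(P_l))_l$ points from $\mathbf k$ towards $\mathbf h$. We will see that $T(E)$ dominates an integral of the squares $|[E,B(z)]|_v^2$ over $v\in[0,1]$. At $v=1/2$, the KMS norm, such a square can be exponentially small in $\beta$. We use the endpoint $v\approx0$ instead. There $z$ can be taken close to $0$, so that $B(z)\approx Q$, and \eqref{eq:twirl} reads off $e_j$ with no loss. The factor $e^{O(\beta)}$ enters only through the size of the kernel.

A classical example explains this. If $K$ and $O$ are diagonal, $Q$ is a spin flip and the filter is omitted, then \eqref{eq:test} is proportional to the expectation of $(1+e^{\beta(K-QKQ)})(O-QOQ)$. Rare configurations receive exponentially large weights, as in interaction screening \cite{VMLC}.

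\section{Temperature-Independent Coercivity}\label{sec:coercivity}

\begin{theorem}[Coercivity of the KMS test]\label{thm:coercive}
There is $a>0$, depending only on the geometry, such that for $\tau=\rho_H$, every $\beta\ge1$ and every candidate,
\[
 T(E)\ge\frac{a^2}{2}\Bigl(e_j^2-\frac1{32}\en^2\Bigr).
\]
\end{theorem}

In this section the constants $C$ do not depend on $a$.

\subsection{Positivity by a contour shift}

\begin{lemma}\label{lem:positive}
Let $\tau$ have full rank and put $G=K+\beta^{-1}\log\tau$. For all operators $Y,Z,O$, all $v\in[0,1]$, and real $b,s$ with $|s|<\pi b$,
\begin{gather}
 \Tr\bigl[\tau\bigl(Z(-i\beta)Y^*-Y^*Z\bigr)\bigr]=\beta\int_0^1\bigl\langle Y,[G,Z(-i\beta v)]\bigr\rangle_v\,dv,\label{eq:duhamel}\\
 \re\int_\RR\frac{\langle[O,Z(t)],[O,Z(t-is)]\rangle_v}{\cosh(t/b)}\,dt\ \ge\ \cos\frac{s}{2b}\int_\RR\frac{|[O,Z(t-is/2)]|_v^2}{\cosh(t/b)}\,dt.\label{eq:shift}
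\end{gather}
\end{lemma}
\begin{proof}
The derivative of $\tau^vZ(-i\beta v)\tau^{1-v}$ in $v$ is $\beta\tau^v[G,Z(-i\beta v)]\tau^{1-v}$. Integrating over $[0,1]$ and taking the trace against $Y^*$ gives \eqref{eq:duhamel}.

The function $z\mapsto\langle[O,Z(\bar z)],[O,Z(z-is)]\rangle_v$ is a finite combination of exponentials $e^{i\nu z}$ with real $\nu$, and $\cosh(z/b)$ has no zeros in $|\im z|<\pi b/2$. We may therefore move the integral on the left of \eqref{eq:shift} to the line $z=t+is/2$. There the numerator equals $|[O,Z(t-is/2)]|_v^2$. It remains to note that, for real $\xi$ and $|\phi|<\pi/2$,
\[
 \re\frac1{\cosh(\xi+i\phi)}=\frac{\cosh\xi\cos\phi}{\cosh^2\xi-\sin^2\phi}\ge\frac{\cos\phi}{\cosh\xi}.\qedhere
\]
\end{proof}

\subsection{Removing the filter}

\begin{lemma}\label{lem:filter}
If $|\re z|,|\im z|\le a$, then $\|[E,B(z)]-[E,Q]\|\le Ca\en$.
\end{lemma}
\begin{proof}
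We have $Q(u)-Q=i\int_0^u[K,Q](u')\,du'$, where $[K,Q]$ is supported in $\Lambda_{3R}$ and has norm at most $C$. Summing the first bound in \eqref{eq:LR} over $l$ gives $\|[E,Q(u)-Q]\|\le C\en|u|(1+|u|)^D$. By \eqref{eq:B} and \eqref{eq:fbound}, the norm in the lemma is at most
\[
 C\en\int_\RR\frac{|u|(1+|u|)^D}{(1+|u|/a)^{2D+2}}\,\frac{du}a\le Ca\en.\qedhere
\]
\end{proof}

\subsection{The lower bound at the endpoint}

\begin{proof}[Proof of Theorem~\ref{thm:coercive}]
For $\tau=\rho_H$, the operator $G$ equals $E$ up to a scalar. Apply \eqref{eq:duhamel} with $Z=B(t)$ and $Y=[E,B(t)]$, and then \eqref{eq:shift} with $b=\beta$ and $s=\beta v$. This gives
\begin{equation}\label{eq:squares}
 T(E)\ge\frac\beta2\int_0^1\!\int_\RR\frac{\EE_Q\,|[E,B(t-i\beta v/2)]|_v^2}{\cosh(t/\beta)}\,dt\,dv .
\end{equation}
The integrand is nonnegative, so we may keep only the rectangle $|t|\le a$, $0\le v\le a/\beta$.

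Put $W=[E,Q]$. By \eqref{eq:twirl}, $\EE_Q\,QP_jW=e_jI$, and hence $e_j=\EE_Q\langle P_jQ,W\rangle_0$. Since $|P_jQ|_0=1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:signal}
 \EE_Q|W|_0^2\ge e_j^2 .
\end{equation}
The operator $W$ is supported in $\Lambda_{3R}$, and $\|W\|,\|[H,W]\|\le C\en$. Work in an eigenbasis of $H$, with energies $\varepsilon_\alpha$ and Gibbs weights $p_\alpha$. The inequality $e^{-\xi}\ge1-\xi$ gives, for $v\le a/\beta$,
\begin{equation}\label{eq:tangent}
 |W|_v^2=\sum_{\alpha,\alpha'}p_{\alpha'}e^{-\beta v(\varepsilon_\alpha-\varepsilon_{\alpha'})}|W_{\alpha\alpha'}|^2
 \ge|W|_0^2-\beta v\langle W,[H,W]\rangle_0\ge|W|_0^2-Ca\en^2 .
\end{equation}
On the rectangle, Lemma~\ref{lem:filter} and $|\cdot|_v\le\|\cdot\|$ show that $|[E,B(t-i\beta v/2)]|_v^2$ is within $Ca\en^2$ of $|W|_v^2$. So the numerator in \eqref{eq:squares} is at least $e_j^2-Ca\en^2$ there. The rectangle has area $2a^2/\beta$, and $\cosh(t/\beta)\le2$ on it. Hence
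\[
 T(E)\ge\frac{a^2}2\bigl(e_j^2-Ca\en^2\bigr).
\]
Fix $a$ so that $Ca\le1/32$, both here and in Lemma~\ref{lem:filter}.
\end{proof}

\section{Local Online Gradient Descent and Proof of Theorem~\ref{thm:main}}\label{sec:learning}

\subsection{Measuring the test}

Consider a test of the form \eqref{eq:form} with a kernel of size $\Gamma\ge1$, and let $r\ge2R+2$. The vector
\[
 \mathbf F(\mathbf k)=\bigl(T^{(r)}(P_l)\bigr)_{l\in I_r}
\]
depends only on the coordinates of $\mathbf k$ in $I_r$. To estimate it, draw $Q$, an index $l\in I_r$, a point $(t,u,u')\in[-r,r]^3$, and one of the two unitaries
\[
 U=Q_r(t+u')\,Q_r(t+u)\,P_l\qquad\text{or}\qquad U=-Q_r(t+u')\,P_l\,Q_r(t+u),
\]
all uniformly at random. Write $\kappa(t,u,u')=|\kappa|e^{i\phi}$. A Hadamard test for $e^{i\phi}U$ on one copy of $\tau$ returns a sign with mean $\re\Tr(\tau e^{i\phi}U)$. Let $\mathbf g$ be the vector whose $l$th coordinate is $16r^3|I_r||\kappa|$ times this sign, and whose other coordinates vanish. Then $\EE\mathbf g=\mathbf F(\mathbf k)$, and the measurement acts on $\Lambda_r$ and ancillas only.

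Evolution under $K_r$ for a time at most $2r$ can be implemented to error $\xi$ with $\poly(r,\log(1/\xi))$ gates \cite{BCCKS}. Both kernels in this paper are explicit and have Lipschitz constant $\poly(\Gamma,r)$, so the times may be drawn from a fine grid. Thus, for any $\mu\in(0,1]$, we can produce with $\poly(r,\log(\Gamma/\mu\epsilon))$ operations a vector $\mathbf g$ satisfying
\begin{equation}\label{eq:oracle}
 \|\EE\mathbf g-\mathbf F(\mathbf k)\|_1\le\mu\epsilon/64,\qquad \|\mathbf g\|_1=\|\mathbf g\|_2\le g_*:=C\Gamma r^{D+3}.
\end{equation}

\subsection{Halving the error}

\begin{algorithm}[ht]
\caption{Learning from a coercive test}\label{alg:learn}
\begin{algorithmic}[1]
\State Set $\widehat{\mathbf h}=\mathbf 0$ and $\eta=1$.
\While{$\eta>\epsilon$}
 \For{each $j$, with its own set $I_r$ and its own test}
  \State Let $\mathbf k_1$ be $\widehat{\mathbf h}$ restricted to $I_r$, and $\mathcal B=\{\mathbf k\in[-1,1]^{I_r}:\|\mathbf k-\mathbf k_1\|_\infty\le\eta\}$.
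  \For{$t=1,\dots,M$}
   \State Measure $\mathbf g_t$ at $\mathbf k_t$. Let $\mathbf k_{t+1}$ be the projection of $\mathbf k_t-\eta\,\mathbf g_t/(g_*\sqrt M)$ onto $\mathcal B$.
  \EndFor
  \State Set $h_j'=M^{-1}\sum_{t\le M}k_{t,j}$.
 \EndFor
 \State Replace $\widehat{\mathbf h}$ by $\mathbf h'$ and $\eta$ by $\eta/2$.
\EndWhile
\State \Return $\widehat{\mathbf h}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:learn}
Let $\mu\in(0,1]$. Suppose that for each $j$, and every $\mathbf k\in[-1,1]^m$ that agrees with $\mathbf h$ outside $I_r$,
\begin{equation}\label{eq:need}
 T^{(r)}(E)\ge\mu\Bigl(e_j^2-\frac1{32}\en^2-\frac\epsilon{32}\en\Bigr).
\end{equation}
Put $J=\lceil\log_2(1/\epsilon)\rceil$ and $M=\lceil C(g_*/\mu\epsilon)^2(r^{2D}+\log(mJ/\delta))\rceil$. Then Algorithm~\ref{alg:learn} achieves $\|\widehat{\mathbf h}-\mathbf h\|_\infty\le\epsilon$ with probability at least $1-\delta$. It performs $mJM$ Hadamard tests on $O(r^DJM)$ copies of $\tau$.
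\end{proposition}
\begin{proof}
Each of the $m$ balls meets $O(r^D)$ others, so a greedy coloring splits the learners into $O(r^D)$ classes with disjoint balls. One fresh copy serves one step of a whole class. Sharing a copy does not change the law of any single learner's outcome given the earlier steps. There are $J$ rounds, and the counts follow.

Suppose a round starts with $\|\widehat{\mathbf h}-\mathbf h\|_\infty\le\eta$, as the first one does. Fix $j$ and put $\mathbf e_t=\mathbf k_t-\mathbf h|_{I_r}$. Then $\mathbf h|_{I_r}\in\mathcal B$ and $\|\mathbf e_t\|_\infty\le2\eta$. With $\alpha=\eta/(g_*\sqrt M)$, nonexpansiveness of the projection gives
\[
 \|\mathbf e_{t+1}\|_2^2\le\|\mathbf e_t\|_2^2-2\alpha\langle\mathbf e_t,\mathbf g_t\rangle+\alpha^2g_*^2 .
\]
Summing over $t$ and using $\|\mathbf e_1\|_2^2\le|I_r|\eta^2$, we get $\sum_t\langle\mathbf e_t,\mathbf g_t\rangle\le\eta g_*|I_r|\sqrt M$.

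Each term $\langle\mathbf e_t,\mathbf g_t\rangle$ is within $4\eta g_*$ of its conditional mean. By Azuma's inequality and \eqref{eq:oracle}, except with probability $\delta/(mJ)$,
\[
 \frac1M\sum_t\langle\mathbf e_t,\mathbf F(\mathbf k_t)\rangle\le\frac{\eta g_*}{\sqrt M}\Bigl(|I_r|+4\sqrt{2\log(mJ/\delta)}\Bigr)+\frac{\mu\epsilon\eta}{32}\le\frac{\mu\eta^2}{16}.
\]
Now apply \eqref{eq:need} to $\mathbf k_t$ extended by $\mathbf h$ outside $I_r$. This extension does not affect $\mathbf F$, so $\langle\mathbf e_t,\mathbf F(\mathbf k_t)\rangle\ge\mu(e_{t,j}^2-3\eta^2/16)$. Therefore
\[
 |h_j'-h_j|^2\le\frac1M\sum_te_{t,j}^2\le\frac{\eta^2}4 .
\]
A union bound over the learners and the rounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Use the KMS test, with $\Gamma=e^{O(\beta)}$, $\mu=a^2/2$ and
\begin{equation}\label{eq:r}
 r=C_1\beta\bigl(\beta+\log(1/\epsilon)\bigr).
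\end{equation}
For large enough $C_1$, the quantity $e^{-cr/\beta}$ is below any prescribed power of $\epsilon e^{-\beta}/r$. If $\mathbf e$ is supported in $I_r$, then $\|E\|\le Cr^D\en$, so \eqref{eq:trunc} gives $|T(E)-T^{(r)}(E)|\le\mu\epsilon\en/32$. Together with Theorem~\ref{thm:coercive}, this is \eqref{eq:need}. Proposition~\ref{prop:learn} now applies with $M=\tO(e^{O(\beta)}\epsilon^{-2}\log(n/\delta))$. Each step costs $\tO(1)$ operations and $m\le qn$, which gives the runtime.
\end{proof}

\section{Metastable States and Proof of Theorem~\ref{thm:meta}}\label{sec:meta}

Metastability is defined through the CKG generator, so the test must now be tied to that generator. We keep Algorithm~\ref{alg:learn} and change only the kernel and the law of $Q$. The task is again to prove \eqref{eq:need}. We first prove it up to an additive error, and then remove that error by rescaling $E$.

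\subsection{The stationarity test as a KMS residual}\label{sec:ckg}

For a single-site Pauli operator $A$, put
\[
 J_\omega=\int_\RR\varphi(u)e^{-i\omega u}A(u)\,du,\qquad \varphi(u)=(2\pi^3)^{-1/4}\beta^{-1/2}e^{-u^2/\beta^2}.
\]
Let $\gamma(\omega)=e^{-\beta\max\{\omega+1/(2\beta),0\}}$ and $N=\int\gamma(\omega)J_\omega^*J_\omega\,d\omega$. In the Heisenberg picture, the generator of \cite{CKG} is
\begin{equation}\label{eq:ckg}
 \cL_{A,K}^*[O]=i[\Theta,O]-\tfrac12\{N,O\}+\int_\RR\gamma(\omega)J_\omega^*OJ_\omega\,d\omega,\qquad
 \Theta=\int_0^\infty\frac{N(t)-N(-t)}{\beta\sinh(2\pi t/\beta)}\,dt .
\end{equation}
The generator $\cL_{x,K}$ is the sum of $\cL_{A,K}$ over the three Pauli operators at $x$.

A $k$-fold nested commutator of $A$ with terms of $K$ meets at most $q(kw+1)$ terms. Hence $\|\mathrm{ad}_K^kA\|\le C^kk!$, and there is a constant $y\in(0,1/8]$ with $\|A(z)\|\le2$ for $|\im z|\le4y$. For real $s$ and complex $z$,
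\begin{equation}\label{eq:J}
 J_\omega(-is)=e^{s\omega+s^2/\beta^2}J_{\omega+2s/\beta^2},\qquad
 \|J_\omega\|\le C\sqrt\beta\,e^{-4y|\omega|},\qquad
 \int_\RR e^{i\omega z}J_\omega\,d\omega=2\pi\varphi(z)A(z).
\end{equation}
The first formula follows by shifting the contour, the second from the first with $s=\pm4y$, and the third by Fourier inversion and analytic continuation.

Let $\gamma_0(\omega)=e^{-1/8-\beta|\omega|/2}$, let $\EE_A$ average over the three Pauli operators at $x$, and let $2\le\Omega\le\infty$. For Hermitian $O$, put $Y=[O,J_\omega(t)]$ and
\begin{equation}\label{eq:stat}
 T_{x,\Omega}(O)=\EE_A\int_{-\Omega}^{\Omega}\int_\RR\frac{\gamma_0(\omega)\Tr\bigl[\tau\bigl(J_\omega(t-i\beta/2)Y^*-Y^*J_\omega(t+i\beta/2)\bigr)\bigr]}{\beta\cosh(2\pi t/\beta)}\,dt\,d\omega .
\end{equation}
Without a cutoff this is the stationarity test of \cite{Ber}:
\begin{equation}\label{eq:div}
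 T_{x,\infty}(O)=-\tfrac13\Tr\bigl(O\,\cL_{x,K}[\tau]\bigr).
\end{equation}
Versions of this divergence form appear in \cite{CR,BCV}. We verify it in Appendix~\ref{app:div}.

Since $J_\omega^*=J_{-\omega}$, the two terms of \eqref{eq:stat} are complex conjugates after $\omega\to-\omega$. Moreover,
\begin{equation}\label{eq:Jtime}
 J_\omega(t-is)=e^{s\omega}\int_\RR\varphi(u'+is)e^{-i\omega u'}A(t+u')\,du',\qquad \gamma_0(\omega)e^{s\omega}\le1\quad(|s|\le\beta/2).
\end{equation}
For finite $\Omega$, the test therefore has the form \eqref{eq:form}, centered at $x$, with $Q=A$ and
\[
 \kappa=\frac{2\varphi(u)\varphi(u'+i\beta/2)}{\beta\cosh(2\pi t/\beta)}\int_{-\Omega}^\Omega\gamma_0(\omega)e^{\beta\omega/2+i\omega(u-u')}\,d\omega .
\]
This kernel has size $C\Omega$. By \eqref{eq:Jtime} and the decay in \eqref{eq:J},
\begin{equation}\label{eq:tail}
 |T_{x,\infty}(O)-T_{x,\Omega}(O)|\le C\beta e^{-y\Omega}\|O\| .
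\end{equation}

Now let $\tau$ have full rank. By \eqref{eq:duhamel}, $T_{x,\Omega}(O)=\cQ_{x,\Omega}(O,K+\beta^{-1}\log\tau)$, where $s_v=\beta(v-1/2)$ and
\begin{equation}\label{eq:Q}
 \cQ_{x,\Omega}(O,G)=\re\EE_A\int_0^1\!\int_{-\Omega}^\Omega\int_\RR\frac{\gamma_0(\omega)\langle[O,J_\omega(t)],[G,J_\omega(t-is_v)]\rangle_v}{\cosh(2\pi t/\beta)}\,dt\,d\omega\,dv .
\end{equation}
Apply \eqref{eq:shift} with $b=\beta/(2\pi)$, and then the first formula of \eqref{eq:J} with $s=s_v/2$. The frequency moves by at most $1/(2\beta)$, and $\gamma_0(\omega)e^{s_v\omega}\ge ce^{-\beta|\omega|}$. So for each $A$ at $x$,
\begin{equation}\label{eq:fisher}
 \cQ_{x,\Omega}(O,O)\ge c\int_0^1\!\int_{-1}^1\int_{|\omega|\le\Omega-1}\sin(\pi v)\,e^{-\beta|\omega|}\,|[O,J_\omega(t)]|_v^2\,d\omega\,dt\,dv .
\end{equation}

From now on $r$ is given by \eqref{eq:r}, the test for the target $j$ is $T=T_{o,r}$, and the input is a $\zeta$-locally metastable state $\sigma$ satisfying \eqref{eq:promise}. The constants $C,c$ do not depend on $C_1$ or $C_*$, and $C_*$ is always chosen last.

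\begin{proposition}[Coercivity up to an additive error]\label{prop:meta}
There is $\mu=e^{-C\beta}$ with the following property. For any fixed $\ell$, if $C_1$ and then $C_*$ are large enough, every $\mathbf k\in[-2,2]^m$ that agrees with $\mathbf h$ outside $I_r$ satisfies
\[
 T^{(r)}(E)\ge\mu\Bigl(e_j^2-\frac1{64}\en^2\Bigr)-(e^{-\beta}/r)^\ell .
\]
\end{proposition}

\subsection{Moving Pauli strings through a small power of the state}\label{sec:schatten}

Put $\lambda=\max\{C_*\beta^{2D+1},\log(1/\epsilon)\}$ and $L=\lambda^3$. For large $C_*$ we have $\zeta\le e^{-\lambda}$, $\beta\le\lambda^{1/3}$ and $r\le\lambda^2$. On the patch $\Lambda_L$, define
\[
 H_L=\sum_{l\in I_L}h_lP_l,\qquad
 \tau=(1-e^{-\lambda})\Tr_{\Lambda\setminus\Lambda_L}\sigma+e^{-\lambda}2^{-|\Lambda_L|}I,\qquad
 X=H_L+\beta^{-1}\log\tau .
\]
Then $\|X\|\le\lambda^C$. In this subsection, operators evolve under $H_L$.

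Let $x\in\Lambda_{L/2}$. For the pair $(H,\sigma)$, \eqref{eq:div} gives $|T_{x,\infty}(X)|\le\zeta\|X\|$. To compare with the pair $(H_L,\tau)$, cut off both tests at frequency $L$ by \eqref{eq:tail}, and truncate both to radius $L/2$ about $x$ by \eqref{eq:trunc}. The Hamiltonians then coincide, and the states differ on the patch by at most $2e^{-\lambda}$ in trace norm. Each step costs at most $\lambda^Ce^{-\lambda}$. For $(H_L,\tau)$ we conclude that
\begin{equation}\label{eq:small}
 \cQ_{x,\infty}(X,X)=T_{x,\infty}(X)\le\lambda^Ce^{-\lambda}\le e^{-\lambda/2}.
\end{equation}

Put $p=\beta/y\ge8$, $\Sigma=\tau^{1/p}$ and $\theta=e^{-\lambda/(3p)}$. The power $\Sigma$ corresponds to the constant imaginary time $y$, for which no filter is needed. Write $\|\cdot\|_p$ for the Schatten norm. For every $Z$ and $v\in[0,1]$,
\begin{equation}\label{eq:interp}
 \|\Sigma Z\Sigma\|_{p/2}\le\|\Sigma^vZ\Sigma^{1-v}\|_p\le\|Z\|^{1-2/p}\,|Z|_v^{2/p}.
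\end{equation}
The first inequality is H\"older's, since $\|\tau^s\|_{1/s}=1$. The second follows from the three-lines theorem for Schatten norms \cite[Theorem~2]{Beigi}: if $\Phi$ is bounded and holomorphic on $0\le\re z\le1$, then
\[
 \|\Phi(2/p)\|_p\le\sup_{t\in\RR}\|\Phi(it)\|^{1-2/p}\,\sup_{t\in\RR}\|\Phi(1+it)\|_2^{2/p}.
\]
We apply it to $\Phi(z)=\tau^{zv/2}Z\tau^{z(1-v)/2}$.

\begin{lemma}\label{lem:single}
Every single-site Pauli operator $A$ in $\Lambda_{L/2}$ satisfies
\[
 \|\Sigma[X,A]\Sigma\|_{p/2}\le\theta,\qquad \|A\Sigma-\Sigma A(-iy)\|_p\le\theta .
\]
\end{lemma}
\begin{proof}
For $0\le s\le y$ and $|t|\le1$, the last formula of \eqref{eq:J} gives
\[
 A(-is)=\frac1{2\pi\varphi(t+is)}\int_\RR e^{(s-it)\omega}J_\omega(t)\,d\omega,
\]
and $|\varphi(t+is)|\ge c\beta^{-1/2}$. Use \eqref{eq:interp}, together with $\|[X,J_\omega(t)]\|\le\lambda^Ce^{-4y|\omega|}$, $1-2/p\ge3/4$ and $\beta/p=y$, to get
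\[
 \Delta(v):=\sup_{0\le s\le y}\|\Sigma^v[X,A(-is)]\Sigma^{1-v}\|_p
 \le\lambda^C\int_\RR e^{-y|\omega|}\Bigl(e^{-\beta|\omega|}|[X,J_\omega(t)]|_v^2\Bigr)^{1/p}d\omega .
\]
Integrate over $t\in[-1,1]$ and $v\in[0,1]$. H\"older's inequality with exponents $p$ and $p/(p-1)$ compares the result with \eqref{eq:fisher}, because $\int_0^1\sin(\pi v)^{-1/(p-1)}dv\le C$. By \eqref{eq:small},
\[
 \int_0^1\Delta(v)\,dv\le\lambda^Ce^{-\lambda/(2p)}\le\theta,
\]
where we used $\lambda/p\ge y\lambda^{2/3}$. The first claim follows because $\|\Sigma[X,A]\Sigma\|_{p/2}\le\Delta(v)$ for all $v$. The second follows by integrating
\[
 \frac d{dv}\,\Sigma^vA(-iyv)\Sigma^{1-v}=y\,\Sigma^v[X,A(-iyv)]\Sigma^{1-v}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:move}
Let $U_1,U_2,U_3$ be Pauli strings in $\Lambda_{L/2}$ of weight at most $k$. For every $Z$ and $v\in[0,1]$,
\[
 |\langle U_1,U_2ZU_3\rangle_v|\le8^k\bigl(\|\Sigma Z\Sigma\|_{p/2}+3\theta\|Z\|\bigr).
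\]
\end{lemma}
\begin{proof}
For each of the three strings, $\|U(\pm iy)\|\le2^k$. Moving $\Sigma$ through one site at a time by Lemma~\ref{lem:single} gives $\|U\Sigma-\Sigma U(-iy)\|_p\le2^k\theta$. Taking adjoints, $\|\Sigma U-U(iy)\Sigma\|_p\le2^k\theta$.

Complex conjugation exchanges $(v,U_2,Z,U_3)$ with $(1-v,U_3,Z^*,U_2)$, so assume $v\le1/2$. Then
\[
 \langle U_1,U_2ZU_3\rangle_v=\Tr\bigl(\Sigma U_1\tau^vU_2\,Z\,U_3\Sigma\,\tau^{1-v-2/p}\bigr).
\]
Move the left $\Sigma$ through $U_1$ and $U_2$, and the right one through $U_3$. By H\"older's inequality, each of the three moves costs at most $8^k\theta\|Z\|$, and the remaining trace is at most $8^k\|\Sigma Z\Sigma\|_{p/2}$ in absolute value.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:meta} and Theorem~\ref{thm:meta}}

\begin{proof}[Proof of Proposition~\ref{prop:meta}]
Note that $\|E\|\le Cr^D$. The value $T^{(r)}(E)$ depends only on $K_r$ and on the state of $\Lambda_r$. We may thus pass to the patch, with state $\tau$ and candidate $K=H_L+E$, at a cost $r^Ce^{-\lambda}$. Undoing the truncation by \eqref{eq:trunc} costs $r^Ce^{-cr/\beta}$. Both errors can be made smaller than any prescribed power of $e^{-\beta}/r$. On the patch $K+\beta^{-1}\log\tau=E+X$, so
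\[
 T(E)=\cQ_{o,r}(E,E)+\cQ_{o,r}(E,X).
\]

\emph{The main term.} We claim that $\cQ_{o,r}(E,E)\ge\mu(e_j^2-\en^2/64)$. It is nonnegative by \eqref{eq:fisher}, so assume $|e_j|>\en/8$. Choose $A$ at $o$ that anticommutes with $P_j$. By \eqref{eq:twirl}, the average of $QAP_j[E,A]Q$ over the Pauli strings $Q$ on $S$ is $2e_jI$.

Let $B$ be the filtered operator \eqref{eq:B} built from $A$, and let $Z=[E,B(t)]$ with $|t|\le a$. By Lemma~\ref{lem:filter}, $\|Z-[E,A]\|\le\en/32$. Hence $\|Z\|\le C\en$, and some $Q$ satisfies $|\langle I,QAP_jZQ\rangle_0|\ge\en/8$. Since $\theta$ is small, Lemma~\ref{lem:move} with $k=|S|$ gives $\|\Sigma Z\Sigma\|_{p/2}\ge c\en$. As $p=\beta/y$, \eqref{eq:interp} turns this into
\[
 |[E,B(t)]|_v\ge e^{-C\beta}\en\qquad(|t|\le a,\ 0\le v\le1).
\]
The power of $\sin(u/a)/(u/a)$ in \eqref{eq:f} is the characteristic function of a sum of $2D+2$ independent uniform variables on $[-1/a,1/a]$. So $B=\int\chi(\omega)J_\omega\,d\omega$, where $0\le\chi\le C\sqrt\beta$ and $\chi$ vanishes for $|\omega|>(2D+2)/a$. For large $C_1$, Cauchy--Schwarz gives
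\[
 |[E,B(t)]|_v^2\le e^{C\beta}\int_{|\omega|\le r-1}e^{-\beta|\omega|}|[E,J_\omega(t)]|_v^2\,d\omega .
\]
With \eqref{eq:fisher}, the last two displays give $\cQ_{o,r}(E,E)\ge e^{-C\beta}\en^2$, which proves the claim.

\emph{The cross term.} Let $Y$ and $Z$ act on the same $k$ sites of $\Lambda_{L/2}$. Expand each into $4^k$ Pauli strings, whose coefficients are bounded by the operator norm. For a string $U$, the Leibniz rule writes $[X,U]$ as a sum of at most $k$ terms $U_2[X,A']U_3$ with $A'$ single-site. Lemmas~\ref{lem:single} and~\ref{lem:move} then give
\begin{equation}\label{eq:cross}
 |\langle Y,[X,Z]\rangle_v|\le e^{Ck}\lambda^C\theta\,\|Y\|\|Z\| .
\end{equation}
By \eqref{eq:Q} and \eqref{eq:Jtime}, $\cQ_{o,r}(E,X)$ is the real part of an average, over $A$ and $v$, of integrals of $\langle[E,A(t+u)],[X,A(t+u')]\rangle_v$ against kernels of size $Cr$. Apply Lemma~\ref{lem:trunc} at the radius $r_0=C_2\beta(\beta+\log\lambda)$, and then \eqref{eq:cross} on $\Lambda_{r_0+R}$:
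\[
 |\cQ_{o,r}(E,X)|\le\lambda^C\bigl(e^{-cr_0/\beta}+e^{Cr_0^D}e^{-y\lambda/(3\beta)}\bigr).
\]
For large $C_2$, the first term is below any prescribed power of $e^{-\beta}/\lambda$, and hence of $e^{-\beta}/r$. For the second, $\beta^{2D+1}\le\lambda/C_*$ and $\beta^{D+1}\le\lambda^{2/3}$ give
\[
 \frac{\beta r_0^D}{\lambda}\le(2C_2)^D\Bigl(\frac1{C_*}+\frac{\log^D\lambda}{\lambda^{1/3}}\Bigr).
\]
This tends to $0$ as $C_*\to\infty$, uniformly in $\beta$ and $\epsilon$, because $\lambda\ge C_*$. So for large $C_*$ the second term is at most the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Let $\mathbf k\in[-1,1]^m$ agree with $\mathbf h$ outside $I_r$, and suppose $\eta:=\en>0$. Put $V=E/\eta$, so that $\|V\|\le Cr^D$. Let $\psi(s)$ be the value of $T^{(r)}(V)$ for the input $\sigma$ and the candidate $H+sV$. The left side of \eqref{eq:need} is $\eta\psi(\eta)$.

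The integrand of $\psi$ depends on $s$ through four evolutions for times at most $2r$. By Duhamel's formula, the $k$th derivative of each has norm at most $(2r\|V\|)^k$. Hence $|\psi''|\le r^C=:\Xi$. Also, by \eqref{eq:div}, \eqref{eq:tail}, \eqref{eq:trunc} and the second condition in \eqref{eq:promise},
\[
 |\psi(0)|\le Cr^D\zeta+r^Ce^{-cr/\beta}\le\mu\epsilon/32 .
\]

Let $\eta_0=\mu/(128\,\Xi)$, and fix a constant $\ell$ with $(e^{-\beta}/r)^\ell\le\mu\eta_0^2/128$. Proposition~\ref{prop:meta}, applied to $H+sV$ with $s=\max\{\eta,\eta_0\}$, gives
\[
 \frac{\psi(s)}s\ge\mu\Bigl(\frac{e_j^2}{\eta^2}-\frac3{128}\Bigr).
\]
If $\eta\ge\eta_0$, this already implies \eqref{eq:need}. If $\eta<\eta_0$, we use that $(\psi(s)-\psi(0))/s=\int_0^1\psi'(\xi s)\,d\xi$ is $\Xi$-Lipschitz in $s$:
\[
 \frac{\psi(\eta)}\eta\ge\frac{\psi(\eta_0)}{\eta_0}-\Xi\eta_0-\frac{|\psi(0)|}\eta\ge\mu\Bigl(\frac{e_j^2}{\eta^2}-\frac1{32}-\frac\epsilon{32\eta}\Bigr).
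\]
This is \eqref{eq:need} again. Proposition~\ref{prop:learn}, with $\mu=e^{-C\beta}$ and $\Gamma=Cr$, completes the proof.
\end{proof}

\appendix
\section{The Divergence Form of the CKG Generator}\label{app:div}

We verify \eqref{eq:div}. Write $A=\sum_\nu A_\nu$ with $[K,A_\nu]=\nu A_\nu$. Then $J_\omega=\sum_\nu\widehat\varphi(\omega-\nu)A_\nu$, where $\widehat\varphi(\xi)$ is a positive multiple of $e^{-\beta^2\xi^2/4}$. Substituting $\omega\to\omega-1/(2\beta)$ gives
\[
 \alpha_{\nu\nu'}:=\int\gamma(\omega)\widehat\varphi(\omega-\nu)\widehat\varphi(\omega-\nu')\,d\omega
 =e^{-\beta(\nu+\nu')/4}\int\gamma_0(\omega)\widehat\varphi(\omega-\nu)\widehat\varphi(\omega-\nu')\,d\omega .
\]
With $d=\beta(\nu-\nu')/4$, we have the standard integrals
\[
 \int_\RR\frac{e^{i(\nu-\nu')t}\,dt}{\beta\cosh(2\pi t/\beta)}=\frac1{2\cosh d},\qquad
 \int_0^\infty\frac{2\sin((\nu-\nu')t)\,dt}{\beta\sinh(2\pi t/\beta)}=\frac{\tanh d}2 .
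\]
Thus $N=\sum\alpha_{\nu\nu'}A_{\nu'}^*A_\nu$ and $\Theta=\frac i2\sum\alpha_{\nu\nu'}\tanh(d)A_{\nu'}^*A_\nu$. Since $e^{-d}/\cosh d=1-\tanh d$, we also have
\[
 \mathcal M:=\iint\frac{\gamma_0(\omega)\,[O,J_\omega(t)]^*J_\omega(t+i\beta/2)}{\beta\cosh(2\pi t/\beta)}\,dt\,d\omega
 =\sum_{\nu,\nu'}\alpha_{\nu\nu'}\frac{1-\tanh d}2\,[A_{\nu'}^*,O]A_\nu .
\]
Adding the adjoint, with $\nu$ and $\nu'$ exchanged, gives
\[
 \mathcal M+\mathcal M^*=\sum_{\nu,\nu'}\alpha_{\nu\nu'}\Bigl(A_{\nu'}^*OA_\nu-\tfrac12\{A_{\nu'}^*A_\nu,O\}-\tfrac12\tanh(d)\,[A_{\nu'}^*A_\nu,O]\Bigr)=\cL_{A,K}^*[O].
\]
The two terms of \eqref{eq:stat} with $\Omega=\infty$ are $-\EE_A\Tr(\tau\mathcal M^*)$ and $-\EE_A\Tr(\tau\mathcal M)$. This proves \eqref{eq:div}.

\end{document}
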